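# The Singular Set of Quantile Regression in Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel quantile regression fit passes exactly through some of the observations. Finite smoothing algorithms search for this singular set, and its size is the usual estimate of the degrees of freedom. We find its distribution when the penalty vanishes and the effective dimension grows with the sample size. For any deterministic design with small leverage scores, we give a nonasymptotic total variation bound between the singular set and an explicit determinantal point process. The effective dimension may grow polynomially, and the penalty enters the bound only through the leverage scores and a logarithm. The bound yields a central limit theorem for the degrees of freedom. It also shows that the optimal basis of unpenalized quantile regression, with a growing number of covariates, is asymptotically a volume sample. For locally uniform errors and no intercept, we obtain the finite-sample law exactly, as a determinant times a permanent.

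## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) estimates conditional quantiles by minimizing the check loss. Kernel quantile regression (KQR; Takeuchi et al., 2006; Li et al., 2007) does so in a reproducing kernel Hilbert space. Because the loss has a kink, some residuals are exactly zero. Tang et al. (2024) call their index set the *singular set* and build the `fastkqr` algorithm around identifying it. Its size equals the divergence of the fit and serves as the degrees of freedom in tuning criteria (Li et al., 2007). In linear quantile regression it is the optimal basis of the linear program.

Much less is known about which observations enter this set. The closest work is Knight (2008), who found the limiting distribution of the covariates in the optimal basis of linear quantile regression in fixed dimension. His limit is a density-weighted squared determinant. Optimal bases of linear programs have also been used to sample determinantal point processes (DPPs) by Gautier et al. (2017), following Dyer and Frieze (1994). We know of no published description of the singular set when the penalty tends to zero and the number of interpolated points diverges, which is the regime of consistent nonparametric estimation.

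Our first contribution is a finite-sample description that covers this regime. The design is deterministic and need not be smooth or generic, and the model may be misspecified. The main obstacle is that the probability of a given singular set is a local probability for a high-dimensional sum of Bernoulli vectors, and such a sum need not obey a local limit theorem. We use an entropy argument in its place.

Our second contribution removes the penalty. We extend the squared-determinant law to a polynomially growing number of covariates, in total variation and conditionally on the design. The result includes discrete designs, for which the linear program has ties.

Section 2 gives the law of the singular set, Section 3 treats the unpenalized problem, and Section 4 works out two examples. All proofs are in the supplementary material.

## 2 The Law of the Singular Set

### 2.1 Kernel quantile regression and its singular set

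Let $K$ be the kernel matrix of fixed points $x_1,\dots,x_n$, with $n\ge3$. For $\tau\in(0,1)$ and $\lambda>0$, KQR minimizes
$$\frac1n\sum_{i=1}^n\rho_\tau(y_i-b-K_i^\top\alpha)+\frac\lambda2\alpha^\top K\alpha,\qquad \rho_\tau(t)=t\{\tau-I(t<0)\}.$$
Define
$$\Pi=I-\mathbf 1\mathbf 1^\top/n,\qquad L=\Pi K\Pi/(n\lambda),\qquad \mathcal F=\operatorname{span}(\mathbf 1)+\operatorname{range}(L).$$
Among representations $g=b\mathbf 1+K\alpha$, the least value of $n\lambda\alpha^\top K\alpha$ is $g^\top L^+g$, where $L^+$ is the pseudoinverse. The fitted values $\hat g$ therefore solve
$$\min_{g\in\mathcal F}\ \sum_{i=1}^n\rho_\tau(y_i-g_i)+\tfrac12g^\top L^+g.\tag{1}$$
The vector $\Pi\hat g$ is unique. If the intercept is not unique, we take the smallest one. The singular set is $S_0=\{i:y_i=\hat g_i\}$.

The responses are independent, with densities $f_i$ and distribution functions $F_i$. Let $g^*$ minimize (1) with each loss replaced by $\mathbb E\{\rho_\tau(y_i-g_i)-\rho_\tau(y_i)\}$. Put $w_i=f_i(g_i^*)$ and $W=\operatorname{diag}(w_i)$.

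**Assumption 1.** For some $A\ge1$ and all $i$, the density $f_i$ is $A$-Lipschitz, $\int f_i'^2/f_i\le A$, and $w_i\ge1/A$.

Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $A$ and $\tau$.

### 2.2 A determinantal approximation

For $S\subseteq\{1,\dots,n\}$, write $w^S=\prod_{i\in S}w_i$ and define
$$\Delta(S)=-\det\begin{pmatrix}L_S&\mathbf 1\\ \mathbf 1^\top&0\end{pmatrix}=\lim_{t\to\infty}\frac{\det(L_S+t\mathbf 1\mathbf 1^\top)}{t},\qquad \pi(S)=\frac{\Delta(S)w^S}{Z},$$
where $Z$ is the normalizing constant. Replacing $L$ by $K/(n\lambda)$ does not change $\Delta$.

The law $\pi$ is an extended L-ensemble (Tremblay et al., 2021, Theorem 2.9). It is the DPP that contains each set $U$ with probability $\det(H_w)_U$, where
$$a^\top H_wa=\max_{g\in\mathcal F}\{2a^\top W^{1/2}g-g^\top Wg-g^\top L^+g\}.$$
Thus $H_w$ is the symmetrized hat matrix of kernel ridge regression with weights $w_i$ and a free intercept. With unit weights it is $H=\mathbf 1\mathbf 1^\top/n+L(I+L)^{-1}$. Set
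$$\nu=n\max_iH_{ii},\qquad \theta=\nu\log(n+\|L\|).$$
The quantity $\nu$ is the maximal marginal degrees of freedom of Bach (2013). It equals the effective dimension $\operatorname{tr}H$ when the leverage scores are equal. Also, $\|L\|\le\max_iK_{ii}/\lambda$.

**Theorem 1.** *Under Assumption 1, for every kernel, design and $\lambda>0$,*
$$d_{\rm TV}(S_0,\pi)\le C\,\theta^{3/2}n^{-1/6}.$$

The bound vanishes when $\theta=o(n^{1/9})$. This allows a polynomially growing effective dimension, and it allows an exponentially small penalty as long as $\nu$ remains small.

The size of a DPP with a symmetric kernel is a sum of independent Bernoulli variables whose means are the eigenvalues of the kernel (Hough et al., 2006). The Berry–Esseen inequality then gives the following result.

**Corollary 2.** *Let $d_w=\operatorname{tr}H_w$ and $\sigma_w^2=\operatorname{tr}(H_w-H_w^2)>0$. Under Assumption 1, the Kolmogorov distance between $(|S_0|-d_w)/\sigma_w$ and $N(0,1)$ is at most $C(\theta^{3/2}n^{-1/6}+\sigma_w^{-1})$.*

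It is not enough for all the leverage scores to tend to zero. A polynomial restriction on $\nu$ is necessary.

**Proposition 3.** *Let $K=I$ and $\tau=1/2$, and let the $y_i$ be standard normal. If $\nu/n\to0$ and $\nu/n^{2/3}\to\infty$, then $d_{\rm TV}(S_0,\pi)\to1$.*

### 2.3 An exact finite-sample law

In one case the departure from a DPP can be computed exactly, with no restriction on leverage.

**Theorem 4.** *Omit the intercept from KQR, and drop Assumption 1. Suppose each $f_i$ equals a constant $w_i$ on the interval $\{(Kz)_i/(n\lambda):z\in[\tau-1,\tau]^n\}$. Put $Q=WK/(n\lambda)$. Then, for every $S$,*
$$\Pr(S_0=S)=\det(Q_S)\,\operatorname{per}(I-Q_{S^c}).$$

When $K_{ii}\le1$, the hypothesis holds if each density is flat on $[-1/\lambda,1/\lambda]$. Given $Q$, the law depends neither on $\tau$ nor on the rest of the densities. The determinant is the weight of a DPP, and the permanent is the entire finite-sample correction.

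## 3 Quantile Regression without a Penalty

Let $x_i\in[-1,1]^p$, and let $X$ have rows $X_i=(1,x_i^\top)$. Linear quantile regression minimizes $\sum_i\rho_\tau(y_i-X_i\beta)$. We break ties by the smallest Euclidean norm of the slopes, and then by the smallest intercept.

Let $\beta^0$ minimize the expected loss, and put $w_i^0=f_i(X_i\beta^0)$. Weighted *volume sampling* is the law
$$\pi_0(S)\propto\det(X_S)^2\prod_{i\in S}w_i^0,\qquad |S|=p+1.$$
Let $\nu_0$ be $n$ times the largest diagonal entry of $X(X^\top X)^{-1}X^\top$.

**Theorem 5.** *Suppose the $f_i$ satisfy the Lipschitz and information bounds of Assumption 1, and $w_i^0\ge2/A$. Let $\kappa$ be a positive integer such that $|\beta^0|\le\kappa$ and the smallest singular value of $X$ is at least $1/\kappa$. Then*
$$d_{\rm TV}(S_0,\pi_0)\le C\{\nu_0\,p\log(n\kappa)\}^{3/2}n^{-1/6}$$
*in each of the following cases.*

*(a) The level $\tau$ and the entries of $X$ are multiples of $1/\kappa$.*

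*(b) The pairs $(x_i,y_i)$ are independent, each $x_i$ has a density bounded by the nonrandom constant $\kappa^p$, and $X$ lies outside an exceptional set of probability at most $1/n$. Here $f_i$ and the law of $S_0$ are conditional on $X$.*

If $\nu_0=O(p)$ and $\kappa$ is polynomial in $n$, the dimension may grow almost as fast as $n^{1/18}$.

Case (a) covers designs stored with finite precision. For example, fit a median regression to a replicated, balanced, additive two-way layout with identically distributed errors. The nonzero values of $\det(X_S)^2$ are all equal, and they occur when the selected cells form a spanning tree of the bipartite graph of rows and columns. The interpolated cells are therefore asymptotically a uniform spanning tree.

## 4 Examples

### 4.1 Quantile smoothing splines

Take $x_i=i/n$ and the periodic spline kernel $K(x,x')=2\sum_{l\ge1}l^{-2s}\cos\{2\pi l(x-x')\}$, with $s>1/2$. Let $y_i=q(x_i)+\epsilon_i$, where $q\in\mathbb R+\mathcal H_K$ is fixed. The errors have $\tau$-quantile zero and a common Lipschitz density $f$, with finite Fisher information and $f(0)>0$.

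**Corollary 6.** *If $\lambda=n^{-a}$ with $0<a<2s/9$, then $d_{\rm TV}(S_0,\pi)\to0$ and*
$$\frac{|S_0|-d_w}{\sqrt{d_w/(2s)}}\Rightarrow N(0,1),\qquad d_w\sim2\left\{\frac{f(0)}\lambda\right\}^{1/(2s)}\int_0^\infty\frac{dt}{1+t^{2s}}.$$

The limiting variance is smaller than that of a Poisson count by the factor $2s$. The usual minimax choice $a=2s/(2s+1)$ is covered when $s>4$.

### 4.2 The radial basis kernel

Let the pairs $(x_i,y_i)$ be i.i.d., and let $x_i$ have a density bounded away from zero on $[0,1]^p$. Let $K$ be the radial basis kernel, with fixed bandwidth and fixed $p$. Suppose the conditional quantile function $q$ lies in $\mathbb R+\mathcal H_K$. Suppose also that the conditional densities satisfy the Lipschitz and information bounds and are at least $2/A$ at $q$.

**Corollary 7.** *If $n^{-A}\le\lambda\le(\log n)^{-2p-1}$, then for almost every design sequence,*
$$d_{\rm TV}(S_0,\pi)=O\{n^{-1/6}(\log n)^{3p+3/2}\}.$$

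## 5 Discussions

We have described the singular set of quantile regression in growing dimension, with and without a penalty. The exponents in our bounds are unlikely to be sharp. Theorem 1 and Proposition 3 leave open the range of $\nu$ between $n^{1/9}$ and $n^{2/3}$, which contains optimally tuned cubic splines. Our results also take $\lambda$ to be nonrandom. Data-driven penalties, and the joint law of the singular sets under the crossing penalty of Tang et al. (2024), require further work.

---

# SUPPLEMENTARY MATERIAL

## S1 Technical Proofs

### S1.1 Notation and elementary bounds

Put $\eta=\theta^{3/2}n^{-1/6}$ and $\ell=\nu/n$. In proving Theorem 1 we may assume that $\eta$ is below a small constant, which is chosen last. We have
$$\theta\ge\nu\log n\ge1,\qquad n=\theta^9/\eta^6,\qquad \ell\le\eta^6/\theta^8,\qquad \operatorname{tr}H\le\nu.$$
The Euclidean norm is written $|\cdot|$. Vectors indexed by a subset are padded with zeros when needed.

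On $\mathcal F$, define $\|v\|_*^2=|v|^2+v^\top L^+v$. Then
$$\sup_{\|v\|_*\le1}a^\top v=(a^\top Ha)^{1/2},\qquad \|v\|_\infty\le\sqrt\ell\,\|v\|_*.$$
The Lipschitz bound gives $f_j\le\sqrt A$. Comparing quadratic forms then gives $(H_w)_{jj}\le CH_{jj}$.

Let $P_j(1\mid t)=1-F_j(t)$, $P_j(0\mid t)=F_j(t)$ and $\xi_j^*=P_j(1\mid g_j^*)$. Assumption 1 gives $c\le\xi_j^*\le1-c$. Within distance $c$ of $g_j^*$, the functions $\log f_j$ and $\log P_j(\xi\mid\cdot)$ are $C$-Lipschitz, and so is the derivative of the latter. Optimality of $g^*$ means that
$$v^\top L^+g^*=\sum_j(\xi_j^*+\tau-1)v_j,\qquad v\in\mathcal F.\tag{S1}$$

The matrix $L$ has at most $2\nu$ eigenvalues that are at least one, and its other eigenvalues sum to at most $2\nu$. Since $L\mathbf 1=0$, for $t=e\sqrt A$ we have
$$\sum_St^{|S|}\Delta(S)=tn\det(I+tL)\le e^{C\theta}.$$
We can therefore fix an integer $k$, with $\theta\le k\le C\theta$, such that
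$$Ze^{-k}\le n^{-3},\qquad \sum_{|S|>k}A^{|S|/2}\Delta(S)\le n^{-3}.\tag{S2}$$
Also $Z\ge\sum_iw_i\ge1$. Finally, set
$$M=\nu/\eta,\qquad N=\lceil\theta^6/\eta^3\rceil,\qquad \varepsilon^2=\eta^2/\nu,\qquad \Phi\xi=(\mathbf 1^\top\xi,L\xi).$$
Let $G\sim N(0,\varepsilon^2L(I+L)^{-1})$ be independent of everything else.

### S1.2 Proof of Theorem 1

We use modified problems in which some losses are replaced by linear terms. Let $J$ satisfy $|J^c|\ell\le\eta^2$. Fix $\xi_j\in[0,1]$ for $j\notin J$, and fix an offset $h\in\operatorname{range}(L)$. Consider
$$\min_{g\in\mathcal F}\ \sum_{j\in J}\rho_\tau(y_j-g_j)-\sum_{j\notin J}(\xi_j+\tau-1)g_j+\tfrac12(g-h)^\top L^+(g-h).\tag{S3}$$
We call the indices in $J^c$ *frozen*. Since $|J^c|\le\eta^2n$, the objective is coercive. As before, we take the minimizer with the smallest intercept, and $S_0\subseteq J$ denotes its singular set.

Let $U(S,t)$ be the uniform law on $\{u\in[0,1)^S:\mathbf 1^\top u\equiv t\bmod1\}$. Under this law, any $|S|-1$ coordinates are independent uniform variables, and they determine the last one.

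The first lemma adapts the change of variables of Koenker and Bassett (1978).

**Lemma 8.** *For nonempty $S\subseteq J$ and measurable $\varphi\ge0$,*
$$\mathbb E\{I(S_0=S)\varphi(g)\}=\Delta(S)\,\mathbb E_{\xi_S}\sum_{\xi_{J\setminus S}}I\{\mathbf 1^\top\xi=n(1-\tau)\}\int\varphi(g)\prod_{i\in S}f_i(g_i)\prod_{j\in J\setminus S}P_j(\xi_j\mid g_j)\,db.$$
*On the right, the sum is over $\{0,1\}^{J\setminus S}$, $g=b\mathbf 1+L\xi+h$, and $\xi_S\sim U(S,\,n(1-\tau)-\sum_{j\notin J}\xi_j)$.*

*Proof.* The optimality conditions are $g=b\mathbf 1+L\xi+h$ and $\mathbf 1^\top\xi=n(1-\tau)$. For $j\in J$, they require $\xi_j=1$ if $y_j>g_j$, $\xi_j=0$ if $y_j<g_j$, and $\xi_j\in[0,1]$ otherwise.

Lowering $b$ increases the objective at rate $\sum_{i\in S_0}(1-\xi_i)$. The chosen minimizer is the one for which this rate is positive. In particular, $S_0\ne\emptyset$.

Fix $\xi_{J\setminus S}$. On the constraint set, the map from $b$ and $|S|-1$ coordinates of $\xi_S$ to $y_S=g_S$ is affine, with absolute Jacobian $\Delta(S)$. If $\Delta(S)=0$, its image is a null set. Otherwise we change variables. Up to a null set, the range of $\xi_S$ is the constrained part of $[0,1)^S$.

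Given $y_S$, the other residuals have the prescribed signs with probability $\prod_jP_j(\xi_j\mid g_j)$. Distinct sign patterns give disjoint events, so we may sum over them. ∎

**Lemma 9.** *Let $J^c=R\cup S$ be a disjoint union with $|S|\le k$. Let $\xi_j$, $j\in R$, be independent Bernoulli$(\xi_j^*)$ variables, and let $\xi_S$ be fixed.*

*(i) If $h=0$, then $\|g-g^*\|_*\le r:=C\sqrt\theta$ with probability at least $1-1/n$.*

*(ii) Replacing $h=0$ by $h=G$ changes the law of $S_0$ by at most $C\eta$ in total variation. With $h=G$, we have $\|g-g^*\|_\infty\le\delta:=C\theta/\sqrt n$ with probability at least $1-C\eta$.*

*Proof.* Let $\Psi(v)$ be the objective at $g^*+v$ minus its value at $g^*$. By (S1),
$$\mathbb E\Psi(v)=\sum_{j\in J}\int_0^{v_j}\{F_j(g_j^*+t)-F_j(g_j^*)\}\,dt+\tfrac12v^\top L^+v-\sum_{i\in S}(\xi_i-\xi_i^*)v_i.$$
On the sphere $\|v\|_*=r$, we have $\|v\|_\infty\le r\sqrt\ell$, which is small. Hence
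$$\mathbb E\Psi(v)\ge\frac{(1-|J^c|\ell)r^2}{4A}-kr\sqrt\ell\ge\frac{r^2}{8A}-r.$$

The random part of $\Psi$ is a sum of independent 1-Lipschitz functions of the $v_j$, each vanishing at zero. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb E\sup_{\|v\|_*\le r}|\Psi-\mathbb E\Psi|\le4r\sqrt{\operatorname{tr}H}.$$
Changing the $j$th function changes this supremum by at most $2r\sqrt{H_{jj}}$. By the bounded differences inequality, the supremum is at most $6r\sqrt\theta$ with probability at least $1-1/n$. If the constant in $r$ is large enough, $\Psi$ is then positive on the sphere. Convexity proves (i).

The solution with offset $h$ equals $h$ plus the solution without offset for the responses $y-h$. The two have the same singular set. The information bound gives $\int\{\sqrt{f_j(t+h_j)}-\sqrt{f_j(t)}\}^2dt\le Ah_j^2/4$, so $d_{\rm TV}(y-h,y)\le\sqrt A|h|/2$. Moreover, $\mathbb E|G|\le\varepsilon\sqrt\nu=\eta$.

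Each $G_j$ has variance at most $1/n$, so $\|G\|_\infty\le2\sqrt{(\log n)/n}$ with probability at least $1-2/n$. Together with (i), these facts prove (ii). ∎

For nonempty $S$, define the norm $\|v\|_S^2=n|v_S|^2+v^\top L^+v$ on $\mathcal F$. The next lemma uses the averaging argument familiar from determinantal interpolation (Belhadji et al., 2020; Fanuel et al., 2020).

**Lemma 10.** *With $\pi$-probability at least $1-C\eta$,*
$$\|v\|_*^2\le M\|v\|_S^2\quad\text{for all }v\in\mathcal F.\tag{S4}$$

*Proof.* Put $\chi_S(j)=\sup_{v\in\mathcal F}v_j^2/\|v\|_S^2$. Then $\|v\|_*^2\le\{1+\sum_j\chi_S(j)\}\|v\|_S^2$. For $j\in S$, we have $\chi_S(j)\le1/n$.

For $j\notin S$, let $L^t=L+t\mathbf 1\mathbf 1^\top$, and let $I_S$ be the coordinate projection onto $S$. The Schur complement formula for a Gaussian conditional variance gives
$$\chi_S(j)=\lim_{t\to\infty}\frac{\det(L^t+I_S/n)_{S\cup\{j\}}}{\det(L^t+I_S/n)_S}.$$
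Expand the numerator in principal minors, and bound the denominator below by $\det(L^t)_S$. This yields
$$\Delta(S)\chi_S(j)\le\sum_{U\subseteq S}n^{-|S\setminus U|}\Delta(U\cup\{j\}).$$
Multiply by $w^S/Z$ and sum over $S\not\ni j$. The result is at most
$$\prod_i(1+w_i/n)\,\frac{(H_w)_{jj}}{w_j}\le CH_{jj}.$$
Thus $\mathbb E_\pi\sum_j\chi_S(j)\le C\nu$, and Markov's inequality completes the proof. ∎

The next lemma replaces the local limit theorem. It combines the entropy method for random walks (Kaimanovich and Vershik, 1983) with the extraction of a Bernoulli part (McDonald, 1979).

**Lemma 11.** *There is a deterministic set $R$, with $|R|\le C\theta^7/\eta^3$, that has the following property. Let $\xi_j$ be independent Bernoulli$(\xi_j^*)$ variables, and put $D=\Phi\xi_R+(0,G)$. For every $i\notin R$ and every measurable $\varphi$ with values in $[0,1]$,*
$$\mathbb E\varphi(D\pm\Phi e_i)\le e^{C\sqrt{k/N}}\,\mathbb E\varphi(D)+3e^{-k}.$$

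*Proof.* Write $G$ as a sum of $N$ independent copies of a Gaussian vector $G'$. For a set $B$, let $D_B=\Phi\xi_B+(0,G')$. Let $\mathcal I(B)$ be the mutual information between $\xi_B$ and $D_B$.

The first coordinate of $D_B$ takes at most $n+1$ values. Let $(\mu_a,\phi_a)$ be the orthonormal eigenpairs of $L$ with $\mu_a>0$. The capacity bound for parallel Gaussian channels gives
$$\mathcal I(B)\le\log(n+1)+\frac12\sum_a\log\Big\{1+N\varepsilon^{-2}\mu_a(1+\mu_a)\sum_{j\in B}\phi_{aj}^2\Big\}.$$
Since $N\varepsilon^{-2}\le n$, the terms with $\mu_a\ge1$ contribute at most $C\theta$. For the other terms, $\mu_a(1+\mu_a)\le4\mu_a/(1+\mu_a)$, so they contribute at most $2N\varepsilon^{-2}\ell|B|\le4\eta|B|$. Hence
$$\mathcal I(B)\le C\theta+4\eta|B|.\tag{S5}$$

For $i\notin B$, the chain rule shows that $\mathcal I(B\cup\{i\})-\mathcal I(B)$ is the mutual information between $\xi_i$ and $D_{B\cup\{i\}}$. Pinsker's inequality then gives
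$$\mathcal I(B\cup\{i\})-\mathcal I(B)\ge2\xi_i^*(1-\xi_i^*)\,d_{\rm TV}(D_B,D_B+\Phi e_i)^2.$$

Start from $B=\emptyset$, and keep adding unused indices for which this distance exceeds $1/2$. Each addition increases $\mathcal I(B)$ by at least $c$. By (S5), the process stops with $|B|\le C\theta$. Repeat on the unused indices to obtain $N$ disjoint blocks, and let $R$ be their union. Then $D$ is a sum of $N$ independent block variables. For every $i\notin R$, each block satisfies $d_{\rm TV}(D_B,D_B+\Phi e_i)\le1/2$.

Fix $i\notin R$ and put $x=\Phi e_i$. The laws of $D_B$ and $D_B-x$ dominate a common measure $m$ of mass $1/2$. The law of $D_B$ therefore dominates the average of $m$ and its translate by $x$. So, with probability $1/2$, the block variable contains $x$ times an independent fair $\{0,1\}$ coin.

Summing over the blocks, $D$ has the law of $D'+Yx$. Here $N'\sim\operatorname{Bin}(N,1/2)$, and $Y\sim\operatorname{Bin}(N',1/2)$ given $(D',N')$.

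Hoeffding's inequality gives $N'\ge N/4$ and $|Y-N'/2|\le\sqrt{Nk}$, except with probability at most $3e^{-k}$. On this range, the ratio of adjacent binomial probabilities is at most $e^{C\sqrt{k/N}}$, because $k/N$ is small. Shifting $Y$ by one proves the claim. ∎

Fix this set $R$. Call $S$ *good* if $\pi(S)>0$, $|S|\le k$, $S\cap R=\emptyset$, and (S4) holds. We have $\pi(S\cap R\ne\emptyset)\le C|R|\ell\le C\eta^3$. Together with (S2) and Lemma 10, this gives
$$\pi(S\text{ is good})\ge1-C\eta.\tag{S6}$$

**Lemma 12.** *Let $S$ be good, and let $u\sim U(S,n(1-\tau))$ be independent of $D$. Suppose $a\in\mathbb R^n$ satisfies $\|a\|_1\le k$ and $\mathbf 1^\top a\in\mathbb Z$. For every measurable $\varphi$ with values in $[0,1]$,*
$$\mathbb E\varphi(D+\Phi u+\Phi a)\le e^{C\eta}\,\mathbb E\varphi(D+\Phi u)+ne^{-k}.$$

*Proof.* Let $\zeta\in\mathcal F$ represent the functional $v\mapsto a^\top v$ in the inner product of $\|\cdot\|_S$. Put $a'=n\zeta_S$. Then $a-a'-L^+\zeta$ is orthogonal to $\mathcal F$, so
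$$\Phi a=\Phi a'+(0,\Pi\zeta).$$
By (S4), $\|\zeta\|_S^2=a^\top\zeta\le k\sqrt{\ell M}\,\|\zeta\|_S$. It follows that
$$|a'|\le k\sqrt{M\nu},\qquad \|\Pi\zeta\|_*\le kM\sqrt\ell.$$

First we remove the shift $\Pi\zeta$. Put $t=\|\Pi\zeta\|_*/\varepsilon$, so that $t\le C\eta\theta^{-3/2}$. The log-likelihood ratio of $G+\Pi\zeta$ against $G$ has law $N(t^2/2,t^2)$ under the former. It exceeds $t^2/2+t\sqrt{2k}\le C\eta$ with probability at most $e^{-k}$. Removing this shift therefore costs a factor $e^{C\eta}$ and an additive term $e^{-k}$.

Next write $u+a'=\tilde u+m$, with $\tilde u\in[0,1)^S$ and $m\in\mathbb Z^S$. Since $\mathbf 1^\top a'=\mathbf 1^\top a$ is an integer, $\tilde u$ has the same law as $u$. Also,
$$\|m\|_1\le\sqrt k\,|a'|+k\le C\theta^{5/2}\eta^{-1/2}.$$
Condition on $u$, and apply Lemma 11 a total of $\|m\|_1$ times to remove $\Phi m$. Since $\|m\|_1\sqrt{k/N}\le C\eta$, this costs a factor $e^{C\eta}$ and an additive term $C\|m\|_1e^{-k}$. The two additive terms total at most $ne^{-k}$. ∎

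We now prove the theorem in three steps.

**Step 1: freezing $R$.** Let $\Pr_0$ refer to the original problem. Let $\Pr_1$ refer to (S3) with $J=R^c$, $h=0$ and Bernoulli $\xi_R$. Let $\Pr_2$ refer to the same problem with $h=G$.

For $S\subseteq R^c$, Lemma 8 gives the identity
$$\Pr\nolimits_0(S_0=S)=\mathbb E_1\{I(S_0=S)\Lambda\},\qquad \Lambda=\prod_{j\in R}\frac{P_j(\xi_j\mid g_j)}{P_j(\xi_j\mid g_j^*)}.$$
The laws of $S_0$ under $\Pr_0$ and $\Pr_1$ therefore differ by at most $\mathbb E_1(1-\Lambda)_+$.

For $j\in R$, let $\psi_j$ be the derivative of $\log P_j(\xi_j\mid\cdot)$ at $g_j^*$. These variables are independent, bounded and centered. On the event in Lemma 9(i), Taylor's formula gives
$$(1-\Lambda)_+\le|\log\Lambda|\le r(\psi^\top H\psi)^{1/2}+C|R|\ell r^2.$$
Now $\mathbb E\psi^\top H\psi\le C|R|\ell$ and $|R|\ell r^2\le C\eta^3$. Hence $\mathbb E_1(1-\Lambda)_+\le C\eta$. By Lemma 9(ii), it suffices to prove the theorem under $\Pr_2$.

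**Step 2: a bounded test function.** Let $\mathcal G=\{g:\|g-g^*\|_\infty\le\delta\}$. For a set $T$ and $(t,h)\in\mathbb R\times\operatorname{range}(L)$, define
$$V_T(t,h)=\sum_{\xi\in\{0,1\}^{T^c}}I\{t+\mathbf 1^\top\xi=n(1-\tau)\}\int I(g\in\mathcal G)\prod_{j\notin T}P_j(\xi_j\mid g_j)\,db,$$
where $g=b\mathbf 1+L\xi+h$. We claim that $V_T\le1$.

For fixed $b$, the product is the probability that $\xi_j=I(y_j>g_j)$ for all $j\notin T$. These events are disjoint. Indeed, if two distinct patterns occurred together, then $(\xi-\xi')^\top(g-g')<0$, whereas this quantity equals $(\xi-\xi')^\top L(\xi-\xi')\ge0$. On $\mathcal G$, the intercept $b=\mathbf 1^\top g/n$ lies in an interval of length $2\delta\le1$. This proves the claim.

**Step 3: comparison with an auxiliary problem.** Fix a good set $S$, and put
$$\omega=\frac{\Pr_2(S_0=S)}{\Delta(S)w^S}.$$
Let $\Pr_3$ refer to (S3) with frozen set $R\cup S$, Bernoulli $\xi_R$, an independent $\xi_S=u\sim U(S,n(1-\tau))$, and $h=G$.

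Consider a nonempty $S'\subseteq(R\cup S)^c$ with $|S'|\le k$, and put $T=R\cup S\cup S'$. Let $u'\sim U(S',0)$. Let $\xi'$ have independent Bernoulli$(\xi_j^*)$ coordinates on $S'$. Take $D$, $u$, $u'$ and $\xi'$ to be independent.

On $\mathcal G$, replacing $g_j$ by $g_j^*$ in $f_j$ or $P_j$ changes that factor by at most $e^{C\delta}$. We have $k\delta\le C\eta$. Applying Lemma 8 to the two problems therefore gives
$$\Pr\nolimits_3(S_0=S',g\in\mathcal G)\le e^{C\eta}\Delta(S')w^{S'}\,\mathbb EV_T(D+\Phi u+\Phi u'),$$
$$\omega\ge e^{-C\eta}\,\mathbb EV_T(D+\Phi u+\Phi\xi').$$
Condition on $(u',\xi')$, and apply Lemma 12 with $a=u'-\xi'$ and $\varphi=V_T(\cdot+\Phi\xi')$. We obtain
$$\Pr\nolimits_3(S_0=S',g\in\mathcal G)\le e^{C\eta}\Delta(S')w^{S'}(\omega+ne^{-k}).\tag{S7}$$

For $|S'|>k$, Lemma 8 and $V_T\le1$ bound the left side by $A^{|S'|/2}\Delta(S')$. By (S2), these sets contribute at most $n^{-3}$ in total. Lemma 9(ii) gives $\Pr_3(g\in\mathcal G)\ge1-C\eta$. Summing (S7) over $S'$ now yields
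$$1-C\eta\le e^{C\eta}Z(\omega+ne^{-k}).$$
By (S2), $\omega\ge(1-C\eta)/Z$. Thus $\Pr_2(S_0=S)\ge(1-C\eta)\pi(S)$ for every good $S$. Together with (S6), this proves the theorem. ∎

### S1.3 Proof of Proposition 3

Put $\mu=1/(n\lambda)$. Then $L=\mu\Pi$ and $\nu\sim n\mu$, so $\mu\to0$ and $n\mu^3\to\infty$. By symmetry, $g^*=0$ and $w_i=w$, the normal density at zero.

The optimality conditions give $\hat g=b\mathbf 1+\mu z$ and $\mathbf 1^\top z=0$, where $z_i$ is $(y_i-b)/\mu$ clipped to $[-1/2,1/2]$. Hence $S_0=\{i:|y_i-b|\le\mu/2\}$.

With probability tending to one, more than half the responses are below $\mu/2$, and more than half are above $-\mu/2$. This forces $|b|<\mu$. The counts of subintervals of $[-2\mu,2\mu]$ differ from their means by $O_P(\sqrt{n\mu})$, uniformly. Therefore
$$|S_0|=nw\mu+O(n\mu^3)+O_P(\sqrt{n\mu}).$$
Under $\pi$, the size is $1+\operatorname{Bin}\{n-1,w\mu/(1+w\mu)\}$, which equals
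$$nw\mu-\{1+o(1)\}nw^2\mu^2+O_P(\sqrt{n\mu}).$$
Since $n\mu^2\gg\sqrt{n\mu}$, the two laws separate. ∎

### S1.4 Proof of Theorem 4

Without an intercept, the optimality conditions are $g=Kz/(n\lambda)$ and $z_i\in\partial\rho_\tau(y_i-g_i)$. The change of variables from $y_S$ to $z_S$ gives
$$\Pr(S_0=S)=\det(Q_S)\int_{[\tau-1,\tau]^S}\ \sum_{z_{S^c}\in\{\tau-1,\tau\}^{S^c}}\ \prod_{j\notin S}\{p_j(z_j)-s_j(Qz)_j\}\,dz_S.$$
Here $p_j(\tau)=1-F_j(0)$ and $p_j(\tau-1)=F_j(0)$. The sign $s_j$ is $1$ if $z_j=\tau$ and $-1$ otherwise.

Expand the product according to the set $U\subseteq S^c$ of factors that contribute their second term. Summing over $z_U$ with the signs $\prod_{j\in U}s_j$ takes the mixed unit difference of $\prod_{j\in U}(Qz)_j$ in the variables $z_U$. This polynomial has degree at most $|U|$. As in the formula of Ryser (1963), the mixed difference is therefore the coefficient of $\prod_{j\in U}z_j$, which is the constant $\operatorname{per}(Q_U)$.

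The remaining sums and the integral equal one. Finally,
$$\sum_{U\subseteq S^c}(-1)^{|U|}\operatorname{per}(Q_U)=\operatorname{per}(I-Q_{S^c}).\qquad∎$$

### S1.5 Proof of Theorem 5

We first bound the regularization bias.

**Lemma 13.** *Let the $f_i$ be $A$-Lipschitz. Suppose $q\in\mathcal F$ satisfies $f_i(q_i)\ge2/A$ and $\sum_i\{\tau-F_i(q_i)\}v_i=0$ for all $v\in\mathcal F$. If $\ell\,q^\top L^+q\le c$, then $\|g^*-q\|_\infty\le C(\ell\,q^\top L^+q)^{1/2}$.*

*Proof.* For $\|v\|_\infty\le A^{-2}$, moving from $q$ to $q+v$ increases the population objective by at least
$$\|v\|_*^2/(2A)-\|v\|_*(q^\top L^+q)^{1/2}.$$
This is positive once $\|v\|_*>2A(q^\top L^+q)^{1/2}$. Convexity and $\|v\|_\infty\le\sqrt\ell\|v\|_*$ give the result. ∎

We may assume that the bound in Theorem 5 is small, so that $n>2p+1$. Apply KQR with the linear kernel and $\lambda=(n\kappa)^{-C_1p}$, where $C_1$ is a large constant. Then $\nu\le\nu_0$ and $\theta\le C\nu_0p\log(n\kappa)$.

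Lemma 13 with $q=X\beta^0$ gives $\|g^*-X\beta^0\|_\infty\le n^{-2}$. Thus Assumption 1 holds, and $w_i/w_i^0=1+O(n^{-2})$.

We have $\Delta(S)=0$ for $|S|>p+1$, and $\Delta(S)=(n\lambda)^{-p}\det(X_S)^2$ for $|S|=p+1$. Moreover,
$$\pi(|S|\le p)\le p+1-\operatorname{tr}H_w\le n\lambda pA\kappa^2\le1/n.$$
Hence $d_{\rm TV}(\pi,\pi_0)\le C/n$. By Theorem 1, it remains to show that the penalized solution $\hat\beta$ equals the unpenalized one with probability at least $1-C/n$. This is a quantitative form of exact regularization (Mangasarian and Meyer, 1979).

If $\hat\beta$ minimizes the unpenalized loss, then it also obeys the tie-breaking rule of Section 3. Suppose that it does not minimize this loss. By Lemma 9(i), we may assume $|\hat\beta|\le2n\kappa$. Every directional derivative of the unpenalized loss at $\hat\beta$, along a unit vector, is then at least $-\epsilon$, where $\epsilon=2n^2\kappa\lambda$.

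The directional derivative is linear on each of the pointed cones cut out by the hyperplanes $X_iv=0$. It is negative somewhere, so it is negative on an extreme ray. Thus there is a unit vector $v$, orthogonal to $p$ linearly independent rows of $X$, such that
$$0<|z^\top Xv|\le\epsilon.\tag{S8}$$
Here $z\in\{\tau-1,\tau\}^n$ and $z_i\in\partial\rho_\tau(y_i-X_i\hat\beta)$.

In case (a), $v$ is proportional to an integer vector of $p\times p$ minors of $\kappa X$, whose norm is at most $(n\kappa)^{p+1}$. Hence $|z^\top Xv|\ge\kappa^{-2}(n\kappa)^{-p-1}$. This contradicts (S8) when $C_1$ is large.

In case (b), take a vertex $X_S^{-1}y_S$ of the closed polyhedron defined by the residual signs of $\hat\beta$. Almost surely, no residual outside $S$ vanishes at this vertex, so the vertex determines $z_{S^c}$. There are at most $n^{Cp}$ choices of $S$, $z_S$ and the rows defining $v$.

Fix one choice and an index $j$ outside both sets of rows. Condition on all observations other than the $j$th. Since $v$ is orthogonal to a row of $X$, one of its slope coordinates has absolute value at least $1/(p+1)$. Given the other coordinates of $x_j$, condition (S8) confines the corresponding coordinate to two intervals of length at most $Cp\epsilon$, one for each value of $z_j$. This has probability at most $C(2\kappa)^pp\epsilon$.

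For large $C_1$, the union over all choices has probability at most $n^{-2}$. By Markov's inequality, its conditional probability given $X$ is at most $1/n$, outside a set of designs of probability at most $1/n$. ∎

### S1.6 Proof of Corollary 6

The matrix $L$ is circulant, so $\nu=\operatorname{tr}H$. Its nonzero eigenvalues are $\lambda^{-1}\sum_{m\in\mathbb Z}|l+mn|^{-2s}$, for nonzero $l$ in $(-n/2,n/2]$. They are uniformly comparable to $\lambda^{-1}|l|^{-2s}$, and asymptotic to it when $l=o(n)$. Hence $\nu\asymp\lambda^{-1/(2s)}$ and $\theta^9/n\to0$.

Since $\ell\,q^\top L^+q=O(\nu\lambda)\to0$, Lemma 13 gives $w_i\to f(0)$ uniformly. Theorem 1 therefore applies.

By the min–max principle, the nonzero eigenvalues of $H_w$ are one and $\mu_l/(1+\mu_l)$, where $\mu_l$ is $\{1+o(1)\}f(0)$ times the corresponding eigenvalue of $L$. Riemann sums give the stated formula for $d_w$, and also
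$$\frac{\sigma_w^2}{d_w}\to\frac{\int_0^\infty t^{2s}(1+t^{2s})^{-2}\,dt}{\int_0^\infty(1+t^{2s})^{-1}\,dt}=\frac1{2s}.$$
The last equality follows by integration by parts. Corollary 2 completes the proof. ∎

### S1.7 Proof of Corollary 7

Constants here may depend on the fixed model. Every $v\in\mathcal F$ is the vector of values of some function $b+f$ with $v^\top L^+v=n\lambda\|f\|_{\mathcal H_K}^2$.

By the reproducing property, the directional derivatives of $f$ of order $m$ are bounded by $C^m\sqrt{m!}\,\|f\|_{\mathcal H_K}$. Take $m=\lceil\log n\rceil$. For large $n$, a Taylor polynomial $T$ of degree below $m$ then approximates $b+f$ on the cube to within $\sqrt\lambda\|f\|_{\mathcal H_K}$.

Markov's polynomial inequality bounds each partial derivative of $T$ by $2m^2\|T\|_\infty$. Hence $|T|\ge\|T\|_\infty/2$ on some subcube of side $1/(4pm^2)$. By Chernoff's bound on a grid and the Borel–Cantelli lemma, almost surely for large $n$, every such subcube contains at least $cn/m^{2p}$ design points.

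For each design point $x_j$ in that subcube and every $i$,
$$|v_i|\le2|v_j|+3\sqrt\lambda\|f\|_{\mathcal H_K}.$$
Squaring and averaging over $j$ gives $v_i^2\le Cm^{2p}\|v\|_*^2/n$. Thus $\nu\le C(\log n)^{2p}$ and $\theta\le C(\log n)^{2p+1}$. Since $\nu\lambda\to0$, Lemma 13 verifies Assumption 1, and Theorem 1 gives the result. ∎
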